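\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[margin=1.05in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\E}{\mathbb{E}}
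\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}

\title{Multiscale Variance Reduction: Tune-Free and Below $\sqrt{n\kappa}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SVRG and SARAH with the weighted averaging of Li, Wang and Giannakis minimize a strongly convex sum of $n$ smooth convex losses using $\cO((n+\kappa)\ln\frac1\epsilon)$ gradients. Acceleration replaces $\kappa$ by $\sqrt{n\kappa}$, which is optimal in terms of $n$ and $\kappa$ alone. Under the assumptions used for SVRG, we replace it by $\cK=\max_{\lambda}\bar\rho(\lambda)\sqrt{\lambda/\mu}$, up to logarithms, where $\bar\rho(\lambda)\le n$ measures the sampling noise at curvature scale $\lambda$. The resulting bound never exceeds the optimal worst-case bound by more than a constant factor. It can be polynomially smaller than both $\sqrt{n\kappa}$ and the statistical condition number bound known for least squares. The algorithm averages over logarithmically many snapshots, each refreshed at its own rate, and uses no Hessian or preconditioner. For every profile $\bar\rho$, we show that span methods need $\Omega(\cK\ln\frac1\epsilon)$ gradients. We also give a version that requires no problem constant.
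\end{abstract}

\section{Introduction}
Consider the empirical risk minimization problem
\begin{align}\label{eq.prob}
 \min_{\bx\in\mathbb{R}^d} f(\bx):=\frac1n\sum_{i\in[n]}f_i(\bx),
\end{align}
where the losses $f_i$ are convex with $L$-Lipschitz gradients and $f$ is $\mu$-strongly convex. Write $\kappa:=L/\mu$, let $\bx^*$ be the minimizer, and let $\Delta(\bx):=f(\bx)-f(\bx^*)$. The \emph{complexity} of an algorithm is its expected number of calls to the incremental first-order oracle (IFO), which maps $(i,\bx)$ to $\nabla f_i(\bx)$. The accuracy $\epsilon$ is always relative to the starting point.

SVRG \citep{johnson2013} and SARAH \citep{nguyen2017} correct stochastic gradients with a full gradient computed at a snapshot. \citet{li2020} tightened the rates of both methods through weighted averaging, with complexity $\cO((n+\kappa)\ln\frac1\epsilon)$. They also analyzed Barzilai--Borwein (BB) step sizes \citep{barzilai1988,tan2016}. These remove most of the tuning, but the guarantee becomes $\cO((n+\kappa^2)\ln\frac1\epsilon)$, and $\kappa$ must still be known.

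The best bounds in terms of $n$ and $\kappa$ are
\begin{align}\label{eq.sota}
 \cO\Big(\sqrt{n\kappa}\,\ln\frac1\epsilon\Big)\ \text{ for }\kappa\ge n,
 \qquad
 \cO\Big(n+\frac{n\ln(1/\epsilon)}{\ln(2+n/\kappa)}\Big)\ \text{ for }\kappa\le n.
\end{align}
The first is attained by Katyusha \citep{allen2017}, and the second is due to \citet{hannah2018}. Lower bounds \citep{woodworth2016,lan2018,hannah2018} show that further progress calls for a finer description of the problem.

For least squares, one such description is the statistical condition number $\tilde\kappa\le\kappa$. \citet{jain2018} showed that accelerated SGD forgets its initial error after about $\sqrt{\kappa\tilde\kappa}$ samples. \citet{chen2026} extended this to generalized linear prediction, using the feature vectors and with additional dependence on the conditioning of the loss. For quadratics with power-law spectra, \citet{yarotsky2025} obtained better asymptotic exponents by giving SGD a long memory, under a spectral model of the sampling noise. Other approaches operate on the data matrix or work in a norm adapted to the problem \citep{agarwal2020,jiang2026}.

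We show that the IFO alone allows one to go below both $\sqrt{n\kappa}$ and $\sqrt{\kappa\tilde\kappa}$, with no quadratic or linear structure. The relevant quantity is a function $\bar\rho(\lambda)$, the \emph{noise profile}, which is defined for every instance of \eqref{eq.prob}. Our contributions are as follows.
\begin{itemize}
\item We introduce multiscale SVRG (MS-SVRG). With one full gradient and $\cO(\cK^+)$ further IFO calls, it halves the expected optimality gap (Theorem~\ref{thm.main}). Here
\[
 \cK^+=\cO\Big(\min\big\{\cK\ln^3(2\kappa),\ \sqrt{\kappa\bar\rho(\mu)}\big\}\Big),\qquad
 \cK=\max_{j\ge0}2^j\bar\rho(4^j\mu),\qquad \bar\rho(\mu)\le\min\{n,\kappa\}.
\]
Both bounds in \eqref{eq.sota} follow without logarithmic loss (Corollary~\ref{coro.main}).
\item For every profile, span methods need $\Omega(n+\cK\ln\frac1\epsilon)$ calls (Theorem~\ref{thm.lower}).
\item A version that knows none of $L$, $\mu$ and $\bar\rho$ achieves the same minimum as its rate, up to an additive cost independent of $\epsilon$ (Theorem~\ref{thm.free}).
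\item On an explicit family with $\kappa=\Theta(n^2)$, the cost of halving the gap is $\cO(n\ln^3n)$, whereas $\sqrt{n\kappa}$ and $\sqrt{\kappa\tilde\kappa}$ are both of order $n^{3/2}$ (Section~\ref{sec.example}).
\end{itemize}

Several ingredients are borrowed. Pulling the iterate toward a snapshot is the Katyusha momentum of \citet{allen2017}, and refreshing snapshots at random follows \citet{kovalev2020}. Nested snapshots were used for nonconvex problems by \citet{zhou2018}. The optimistic step follows \citet{joulani2020}, and recursive gradients have been combined with momentum by \citet{driggs2022} and \citet{choquette2024}. That memory on many time scales helps against sampling noise was observed for quadratics by \citet{yarotsky2025}. What is new here is the coupling of one momentum term with one snapshot at every scale, and a potential function that measures each snapshot's error in a norm of its own.

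\medskip\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\bx\|_\bP^2=\langle\bx,\bP\bx\rangle$ for $\bP\succeq\mathbf 0$. The Bregman divergence of $f$ is $D(\bx,\by):=f(\bx)-f(\by)-\langle\nabla f(\by),\bx-\by\rangle$, so that $\Delta(\bx)=D(\bx,\bx^*)$.

\section{Preliminaries}

\subsection{Basic Assumptions}
The following conditions hold throughout. They are those of \citet[Theorem 1]{li2020}.
\begin{assumption}\label{as.1}
For all $i\in[n]$, the gradient $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as.2}
For all $i\in[n]$, the loss $f_i$ is convex.
\end{assumption}
\begin{assumption}\label{as.3}
For some $\mu>0$ and all $\bx,\by$, we have $D(\bx,\by)\ge\frac\mu2\|\bx-\by\|^2$.
\end{assumption}

\subsection{Recap of Weighted Averaging}
A convex function $h$ with $M$-Lipschitz gradient satisfies \citep[Theorem 2.1.5]{nesterov2004}
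\begin{align}\label{eq.coco}
 \|\nabla h(\bx)-\nabla h(\by)\|^2\le2M\big[h(\bx)-h(\by)-\langle\nabla h(\by),\bx-\by\rangle\big].
\end{align}
Averaging over the losses gives
\begin{align}\label{eq.es}
 \frac1n\sum_{i\in[n]}\|\nabla f_i(\bx)-\nabla f_i(\by)\|^2\le2L\,D(\bx,\by).
\end{align}
An outer loop of SVRG takes $m$ steps of size $\eta$ along $-[\nabla f(\tx)+\nabla f_i(\bx_k)-\nabla f_i(\tx)]$, where $\tx$ is the snapshot. \citet{li2020} draw the next snapshot from the inner iterates with weights proportional to $(1-\mu\eta)^{m-k-1}$. Using \eqref{eq.es}, they show that $\eta=1/(8L)$ and $m=24\kappa+1$ halve the expected gap. Their result for SARAH also takes $m$ of order $\kappa$.

Inequality \eqref{eq.es} charges the same price for noise in every direction. The next section discounts noise in directions where $f$ is strongly curved.

\section{Multiscale Averaging for Variance Reduction}

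\subsection{Noise Profile}
Let $\mathcal P$ be the set of matrices $\bP\succeq\mathbf 0$ such that $D(\bx,\by)\ge\frac12\|\bx-\by\|_\bP^2$ for all $\bx,\by$. This set is compact and contains $\mathbf 0$ and $\mu\bI$.

\begin{definition}
For $\lambda>0$, let $\rho(\lambda)$ be the least $r\ge0$ for which some $\bP\in\mathcal P$ satisfies
\begin{align}\label{eq.profile}
 \frac1n\sum_{i\in[n]}\|\nabla f_i(\bx)-\nabla f_i(\by)\|^2_{(\bP+\lambda\bI)^{-1}}\le2r\,D(\bx,\by)\qquad\forall\,\bx,\by.
\end{align}
The \emph{noise profile} is $\bar\rho(\lambda):=\min\big\{n,\max\{\rho(\lambda),\min\{1,L/\lambda\}\}\big\}$.
\end{definition}

The least $r$ exists because \eqref{eq.profile} is a closed condition on $(\bP,r)$ and holds for $(\mathbf 0,L/\lambda)$. The definition therefore adds no assumption. The matrices $\bP$ appear only in the analysis. For least squares, taking $\bP$ to be the Hessian shows that $\rho(\lambda)\le\tilde\kappa$ for all $\lambda$.

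\begin{lemma}\label{lemma.profile}
i) If $\bP\in\mathcal P$ and $\frac M2\|\cdot\|^2_{\bP+\lambda\bI}-f_i$ is convex for all $i$, then $\rho(\lambda)\le M$.
ii) $\bar\rho(\lambda)\le L/\lambda$, with equality for $\lambda\ge L$, and $\bar\rho(\lambda)\ge1$ for $\lambda\le L$.
iii) $\bar\rho(\lambda)$ is nonincreasing and $\lambda\bar\rho(\lambda)$ is nondecreasing.
\end{lemma}

Our bounds are stated in terms of
\begin{align}\label{eq.K}
 c_j:=2^j\bar\rho(4^j\mu)\quad(j=0,1,\dots),\qquad
 \cK:=\max_{j\ge0}c_j,\qquad
 \cK^+:=\Big(\sum_{j\ge0}c_j^{1/3}\Big)^3 .
\end{align}

\begin{lemma}\label{lemma.K}
We have $\frac12\sqrt\kappa\le\cK\le\sqrt{\kappa\bar\rho(\mu)}\le\min\{\sqrt{n\kappa},\kappa\}$, and
\[
 \cK\le\cK^+\le\min\Big\{(8+\log_4\kappa)^3\,\cK,\ 10^3\sqrt{\kappa\bar\rho(\mu)}\Big\}.
\]
\end{lemma}

The bound $\sqrt{\kappa\bar\rho(\mu)}$ uses only the two ends of the profile. It is tight for $\cK$ when $\bar\rho$ stays flat until it meets $L/\lambda$. When $\bar\rho$ decays gradually, $\cK$ can be much smaller.

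\subsection{Multiscale SVRG}
The algorithm takes $\mu$, integers $J,R\ge1$, and positive averaging weights $\bp=(p_0,\dots,p_J)$ summing to one. Its other parameters are
\begin{equation}\label{eq.param}
\begin{gathered}
 \theta=2^{-J},\qquad q_j=2^{j-J},\qquad \tau_j=p_jq_j,\qquad \tau=\sum_{j=0}^J\tau_j,\qquad \eta=\frac{\theta}{\mu\tau},\qquad m=R\,2^J,\\
 b_0=\lceil Rp_0/q_0\rceil,\qquad b_j=\lceil p_j/q_j\rceil\quad(1\le j\le J).
\end{gathered}
\end{equation}
Level $j$ stores an anchor $\bu_j$, a momentum point $\bz_j$, and an estimate $\bg_j$ of $\nabla f(\bu_j)$. It is refreshed with probability $q_j$ in each iteration. For $b<n$, let $\mathrm{Batch}_b(\bx,\bu)$ be the mean of $\nabla f_i(\bx)-\nabla f_i(\bu)$ over $b$ independent uniform indices. For $b\ge n$, let it be $\nabla f(\bx)-\nabla f(\bu)$. All draws in Algorithm~\ref{alg.ms} are independent.

\begin{algorithm}[t]
\caption{MS-SVRG}\label{alg.ms}
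\begin{algorithmic}[1]
\State \textbf{Input:} $\tx^0$, $\mu$, $J$, $R$, $\bp$, $S$; other parameters as in \eqref{eq.param}
\For{$s=1,\dots,S$}
 \State $\bu_{-1}=\tx^{s-1}$, \ $\bg_{-1}=\nabla f(\tx^{s-1})$
 \State $(\bu_j,\bz_j,\bg_j)=(\bu_{-1},\bu_{-1},\bg_{-1})$ for $j=0,\dots,J$
 \For{$k=1,\dots,m$}
  \State $\bw=\frac1\tau\sum_{j=0}^J\tau_j\bz_j-\eta\bg_J$
  \State $\bx_k=\big(\theta\bw+\sum_{j=0}^J\tau_j\bu_j\big)/(\theta+\tau)$
  \State draw $i\in[n]$ uniformly and set $\bz=\bw-\eta\big(\nabla f_i(\bx_k)-\nabla f_i(\bu_J)\big)$
  \State draw $\ell\in\{0,\dots,J\}$ with $\Pr(\ell\le j)=q_j$
  \State $\bg=\bg_{\ell-1}+\mathrm{Batch}_{b_\ell}(\bx_k,\bu_{\ell-1})$
  \State $(\bu_j,\bz_j,\bg_j)\leftarrow(\bx_k,\bz,\bg)$ for $j=\ell,\dots,J$
 \EndFor
 \State $\tx^s=\frac1m\sum_{k=1}^m\bx_k$
\EndFor
\State \textbf{Output:} $\tx^S$
\end{algorithmic}
\end{algorithm}

The intuition is as follows. An error made at level $j$ tilts the objective until that level is refreshed. The displacement it causes is limited by the curvature $\bP$ and by the inertia of the method, which over this lifetime acts like an extra curvature $4^j\mu$. A batch of about $\bar\rho(4^j\mu)$ samples should therefore suffice. Level $j$ is refreshed about $2^j$ times per outer loop, which suggests a cost of $c_j$. The theorem makes this precise.

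\begin{theorem}\label{thm.main}
\textbf{(MS-SVRG.)} Under Assumptions \ref{as.1}--\ref{as.3}, choose $J$ and $\bp$ such that
\begin{align}\label{eq.cond}
 2^Jp_j^3\ge64\,c_j\quad(0\le j\le J),\qquad p_j\le2p_{j-1}\quad(1\le j\le J).
\end{align}
Then the iterates of outer loop $s$ satisfy
\begin{align}\label{eq.rate}
 \E\big[\Delta(\tx^s)\big]\le\frac1m\sum_{k=1}^m\E\big[\Delta(\bx_k)\big]\le\frac3R\,\E\big[\Delta(\tx^{s-1})\big].
\end{align}
Whether or not \eqref{eq.cond} holds, an outer loop makes at most $n+6R^22^J$ IFO calls in expectation.
\end{theorem}

\begin{corollary}\label{coro.main}
Let $J=\lceil\log_2(64\cK^+)\rceil$, $p_j\propto c_j^{1/3}$, and $R=6\lceil\sqrt{n/\cK^+}\rceil$. For $\epsilon\in(0,1)$, MS-SVRG achieves $\E[\Delta(\tx^S)]\le\epsilon\Delta(\tx^0)$ with complexity
\[
 \cO\bigg((n+\cK^+)\Big\lceil\frac{\ln(1/\epsilon)}{\ln(2+n/\cK^+)}\Big\rceil\bigg).
\]
\end{corollary}

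For $\epsilon\le1/2$, Lemma~\ref{lemma.K} shows that this is at most a constant times \eqref{eq.sota}, and that it is also $\cO\big((n+\cK\ln^3(2\kappa))\ln\frac1\epsilon\big)$. The algorithm stores $\cO(\ln(2\kappa))$ vectors. An iteration overwrites $\sum_jq_j<2$ levels on average, so by keeping partial sums for Lines 6 and 7, the arithmetic is $\cO(d)$ per IFO call on average.

\subsection{The Profile Determines the Complexity}
A \emph{span method} starts at $\mathbf 0$ and places every query point, as well as its output, in the span of the gradients received so far. It may be randomized and may choose indices adaptively. SVRG, SARAH, Katyusha and MS-SVRG are span methods in this sense.

\begin{theorem}\label{thm.lower}
\textbf{(Lower bound.)} Take any instance of \eqref{eq.prob} with $\kappa\ge2$, with profile $\bar\rho$ and with $\cK$ as in \eqref{eq.K}. Let $\mathcal F$ consist of all instances, in any dimension, that satisfy Assumptions \ref{as.1}--\ref{as.3} with the same $n,L,\mu$ and have profile at most $\bar\rho$. Let $0<\epsilon\le1/4$. If on every member of $\mathcal F$ a span method returns $\bx$ with $\E[\Delta(\bx)]\le\epsilon\Delta(\mathbf 0)$ after at most $Q$ calls in expectation, then
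\[
 Q\ge\max\Big\{\frac n8,\ \frac{\cK}{96}\ln\frac1{2\epsilon}\Big\}.
\]
\end{theorem}

The parameters of Corollary~\ref{coro.main} satisfy \eqref{eq.cond} on all of $\mathcal F$. Hence, when $\cK\ge n$, the corollary is optimal among span methods up to the factor $\cK^+/\cK=\cO(\ln^3(2\kappa))$. This factor is a constant whenever $c_j$ decays geometrically on both sides of its maximum.

\section{Tune-Free Variance Reduction}
Corollary~\ref{coro.main} uses $\mu$ and the whole profile. This section removes both requirements.

\subsection{Averaging Weights Without the Profile}
With uniform weights, \eqref{eq.cond} holds as soon as $2^J\ge64(J+1)^3\cK$. The unknown function $\bar\rho$ then matters only through the inner loop length, and $L$ is not needed. To retain the bound $\sqrt{\kappa\bar\rho(\mu)}$ without logarithms, we also allow weights with a single peak. Let $\mathcal W_J$ consist of the uniform vector and the $J+1$ vectors
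\[
 p_j\propto2^{-|j-t|/3}\quad(0\le j\le J),\qquad t=0,\dots,J.
\]

\subsection{Removing the Remaining Constants}
One BB quotient gives a number in $[\mu,L]$, which fixes the scale of the problem. Algorithm~\ref{alg.free} then doubles the inner loop length in stages. It keeps a parameter choice for as long as that choice has succeeded at least as often as it has failed. Each failure after the first is thus paid for by a success, which makes the cost of the search additive.

\begin{algorithm}[t]
\caption{Tune-free MS-SVRG}\label{alg.free}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tx^0$ with $\bg:=\nabla f(\tx^0)\ne\mathbf 0$, and $\epsilon\in(0,1)$
\State $\bx=\tx^0$, \ $\beta=\langle\bg,\bg-\nabla f(\tx^0-\bg)\rangle/\|\bg\|^2$
\For{$J=\lceil\log_2(2n)\rceil,\ \lceil\log_2(2n)\rceil+1,\ \dots$}
 \For{each $\hat\mu\in\{\beta,\beta/2,\beta/4,\dots,\beta/4^J\}$ and each $\bp\in\mathcal W_J$}
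  \State $h=1$
  \While{$h>0$}
   \State run Algorithm~\ref{alg.ms} from $\bx$ with $\hat\mu$, $J$, $R=6$, $\bp$, $S=3J+4$, and call the output $\bx'$
   \State \textbf{if} $\|\nabla f(\bx')\|^2\le2^{-J}\|\nabla f(\bx)\|^2$ \textbf{then} $(\bx,h)\leftarrow(\bx',h+1)$ \textbf{else} $h\leftarrow h-1$
   \State \textbf{if} $\|\nabla f(\bx)\|^2\le\epsilon\|\nabla f(\tx^0)\|^2$ \textbf{then return} $\bx$
  \EndWhile
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.free}
\textbf{(Tune-free MS-SVRG.)} Let $\cK^\circ:=\min\{\cK\ln^3(2\kappa),\sqrt{\kappa\bar\rho(\mu)}\}$. Under Assumptions \ref{as.1}--\ref{as.3}, Algorithm~\ref{alg.free} stops almost surely. Its output satisfies $\|\nabla f(\bx)\|^2\le\epsilon\|\nabla f(\tx^0)\|^2$, and its complexity is
\[
 \cO\Big((n+\cK^\circ)\Big(\ln\frac1\epsilon+\ln^3(2n\kappa)\Big)\Big).
\]
\end{theorem}

Compared with the BB guarantees in \citet[Propositions 1 and 2]{li2020}, the term $\kappa^2$ becomes $\cK^\circ\le\min\{\kappa,\sqrt{n\kappa}\}$, and no problem constant is supplied. The price is the additive term $\ln^3(2n\kappa)$.

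\section{Examples}\label{sec.example}
To see how large the gain can be, consider regularized linear prediction,
\begin{align}\label{eq.glm}
 f_i(\bx)=\phi_i(\langle\ba_i,\bx\rangle)+\frac\mu2\|\bx\|^2,\qquad 0<\gamma\le\phi_i''\le1.
\end{align}
Let $\bS=\frac1n\sum_i\ba_i\ba_i^\top$ have eigenvalues $\sigma_t$ and orthonormal eigenvectors $\bv_t$. Suppose that $\langle\ba_i,\bv_t\rangle^2\le\chi\sigma_t$ for all $i$ and $t$, and take $L=\chi\,\mathrm{tr}\,\bS+\mu$. The profile is then bounded through the degrees of freedom familiar from kernel regression \citep{bach2013}.

\begin{proposition}\label{prop.glm}
For \eqref{eq.glm},
\[
 \rho(\lambda)\le\frac\mu\lambda+\chi\sum_{t=1}^d\frac{\sigma_t}{\gamma\sigma_t+\lambda}
 \qquad\text{and}\qquad
 \cK\le\max\Big\{\sqrt\kappa,\ 1+\frac{\chi\,\mathrm{tr}(\bS^{1/2})}{2\sqrt{\gamma\mu}}\Big\}.
\]
If $\sigma_t=t^{-\nu}$ with $\nu>1$, and $\mu\le1$, then $\cK=\cO(\kappa^{\max\{1/2,\,1/\nu\}})$, with a constant depending only on $\gamma,\chi,\nu$.
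\end{proposition}

The exponent is consistent with the asymptotic acceleration found for quadratics by \citet{yarotsky2025}. Here it is nonasymptotic and covers nonquadratic losses.

\medskip\noindent\textbf{A polynomial gap.} Let $n=d$ be a power of two and $\mu=n^{-2}$. Let the $t$th entry of $\ba_i$ be $\pm1/t$, with signs from a Hadamard matrix. Then $\bS=\mathrm{diag}(t^{-2})$ and $\chi=1$. For fixed $\gamma$, we get $\kappa=\Theta(n^2)$ and $\cK=\Theta(n)$. All the $\ba_i$ have the same norm, so sampling by norm changes nothing. Moreover, $\|\ba_i\|^2_{(\bS+\mu\bI)^{-1}}\in[n/2,n]$ for all $i$, so $\tilde\kappa=\Theta(n)$ for the squared loss. Table~\ref{tab.comp} compares the guarantees.

\begin{table}[t]
\centering
\caption{Coefficient of $\ln\frac1\epsilon$ in the complexity bounds, up to constants.}\label{tab.comp}
\begin{tabular}{lcc}
\toprule
Bound & General form & Hadamard example\\
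\midrule
BB-SVRG and BB-SARAH \citep{li2020} & $n+\kappa^2$ & $n^4$\\
Weighted averaging \citep{li2020} & $n+\kappa$ & $n^2$\\
Katyusha \citep{allen2017} & $n+\sqrt{n\kappa}$ & $n^{3/2}$\\
Least squares, optimization term \citep{jain2018} & $\sqrt{\kappa\tilde\kappa}$ & $n^{3/2}$\\
MS-SVRG, tuned or tune-free & $n+\cK^\circ$ & $n\ln^3n$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Logistic regression.} The logistic loss has no global $\gamma>0$, but the gain applies locally. Suppose that a second instance agrees with \eqref{eq.prob}, loss by loss, on a ball of radius $r$ about $\bx^*$ that contains $\tx^0$. Suppose also that \eqref{eq.cond} holds for this instance and that $R\ge6$. On the second instance, \eqref{eq.rate} shows that the expected gaps of all inner iterates sum to at most $6\cdot2^J\Delta(\tx^0)$. By Markov's inequality, no query leaves the ball except with probability at most $12\cdot2^J\Delta(\tx^0)/(\mu r^2)$. When none does, the runs on the two instances coincide. For the logistic loss, take $r=1/\max_i\|\ba_i\|$ and continue $\phi_i$ quadratically outside $[\langle\ba_i,\bx^*\rangle-1,\langle\ba_i,\bx^*\rangle+1]$. This gives a second instance of the form \eqref{eq.glm}.

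\section{Conclusions}
Averaging over snapshots of all ages makes the cost of variance reduction depend on the whole noise profile. The resulting bound contains the optimal worst-case rates and can be polynomially below them. A comparable rate is available without tuning. Some questions remain open. A factor of up to $\ln^3(2\kappa)$ separates $\cK^+$ from $\cK$. The lower bound covers span methods only, and it does not settle how many full gradients are needed when $\cK\ll n$. The constants have not been optimized, and we report no numerical tests.

\newpage
\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Properties of the Noise Profile}

\subsection{Proof of Lemma \ref{lemma.profile}}
i) In the variable $(\bP+\lambda\bI)^{1/2}\bx$, each $f_i$ is convex with $M$-Lipschitz gradient. Applying \eqref{eq.coco} in this variable and averaging over $i$ gives \eqref{eq.profile} with $r=M$.

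ii) Taking $\bP=\mathbf 0$ and using \eqref{eq.es} gives $\rho(\lambda)\le L/\lambda$. The claims now follow from the definition of $\bar\rho$.

iii) For $\lambda\le\lambda'$ and $\bP\succeq\mathbf 0$,
\[
 (\bP+\lambda'\bI)^{-1}\preceq(\bP+\lambda\bI)^{-1}\preceq\frac{\lambda'}{\lambda}(\bP+\lambda'\bI)^{-1}.
\]
Hence $\rho(\lambda')\le\rho(\lambda)\le\frac{\lambda'}\lambda\rho(\lambda')$. The functions $n$, $1$ and $L/\lambda$ satisfy the same two inequalities, and these are preserved by minima and maxima. \qed

\subsection{Proof of Lemma \ref{lemma.K}}
Let $r=\bar\rho(\mu)\in[1,\min\{n,\kappa\}]$ and $t_*=\frac12\log_2(\kappa/r)\ge0$. By Lemma~\ref{lemma.profile},
\begin{align}\label{eq.peak}
 c_j\le\min\{2^jr,\,2^{-j}\kappa\}=\sqrt{\kappa r}\;2^{-|j-t_*|}.
\end{align}
Thus $\cK\le\sqrt{\kappa r}$. Since $\sum_j2^{-|j-t|/3}\le2/(1-2^{-1/3})<10$ for every real $t$, we also have $\cK^+\le10^3\sqrt{\kappa r}$.

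Let $j_0=\lfloor\log_4\kappa\rfloor$. Then $\cK\ge c_{j_0}\ge2^{j_0}\ge\sqrt\kappa/2$. For $j>j_0$, we have $c_j=2^{-j}\kappa\le2\cK\cdot2^{-(j-j_0-1)}$, so these indices contribute at most $7\cK^{1/3}$ to $\sum_jc_j^{1/3}$. The others contribute at most $(j_0+1)\cK^{1/3}$. This gives $\cK^+\le(8+\log_4\kappa)^3\cK$. The bound $\cK\le\cK^+$ is immediate. \qed

\subsection{Proof of Proposition \ref{prop.glm}}
The matrix $\bP=\gamma\bS$ belongs to $\mathcal P$, and
\[
 \nabla^2f_i\preceq\ba_i\ba_i^\top+\mu\bI\preceq\Big(\|\ba_i\|^2_{(\bP+\lambda\bI)^{-1}}+\frac\mu\lambda\Big)(\bP+\lambda\bI).
\]
Expanding $\ba_i$ in the eigenbasis and using Lemma~\ref{lemma.profile}~i) gives the bound on $\rho$. The bound on $\cK$ follows from $\gamma\sigma_t+\lambda\ge2\sqrt{\gamma\sigma_t\lambda}$ and $\min\{1,L/\lambda\}\sqrt{\lambda/\mu}\le\sqrt\kappa$.

If $\sigma_t=t^{-\nu}$, then $L=\Theta(1)$ and the sum over $t$ is at most $\int_0^\infty(\gamma+\lambda t^\nu)^{-1}dt=\cO(\lambda^{-1/\nu})$. On $[\mu,L]$, the function $\lambda^{-1/\nu}\sqrt{\lambda/\mu}$ is largest at an endpoint, where it is $\cO(\kappa^{1/\nu})$ or $\cO(\kappa^{1/2})$. Scales $\lambda>L$ contribute at most $\sqrt\kappa$. \qed

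\section{Proofs for MS-SVRG}

\subsection{The Potential Function}
Fix an outer loop and condition on its snapshot $\tx$. All random variables below take finitely many values. Sums run over $0,\dots,J$ unless indicated otherwise. Put $\lambda_j=4^j\mu$, and note that
\begin{align}\label{eq.scale}
 \theta^2\lambda_j/\mu=q_j^2 .
\end{align}
Let $\bP_j\in\mathcal P$ attain $\rho(\lambda_j)$. For $-1\le j\le J$, let $\be_j=\bg_j-\nabla f(\bu_j)$, so that $\be_{-1}=\mathbf 0$. For $0\le j\le J$, define
\[
 \bxi_j=\be_j-\be_{j-1},\qquad \bze_j=(\bP_j+\lambda_j\bI)^{-1}\bxi_j,\qquad
 V_j=\|\bxi_j\|^2_{(\bP_j+\lambda_j\bI)^{-1}}=\|\bze_j\|_{\bP_j}^2+\lambda_j\|\bze_j\|^2 .
\]
An iteration that draws level $\ell$ leaves $\bxi_j$ unchanged for $j<\ell$. It replaces $\bxi_\ell$ by the sampling error of the new batch, and it sets $\bxi_j=\mathbf 0$ for $j>\ell$. The potential is $\Phi=U+C+N$, where
\[
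 U=\sum_jp_j\Big[\Delta(\bu_j)+\frac\mu2\|\bz_j-\bx^*\|^2\Big],\qquad
 C=\sum_j\Big\langle\bP_j\bze_j,\sum_{l>j}p_l(\bu_l-\bu_j)\Big\rangle,\qquad
 N=\sum_j\frac{4V_j}{p_j}.
\]

\begin{lemma}\label{lemma.pos}
$\Phi\ge0$ in every state.
\end{lemma}
\begin{proof}
Let $\bar\Delta=\sum_lp_l\Delta(\bu_l)$. Since $\|\bu-\bx^*\|_{\bP_j}^2\le2\Delta(\bu)$ for all $\bu$, Jensen's inequality gives
\[
 \Big\|\sum_{l>j}p_l(\bu_l-\bu_j)\Big\|_{\bP_j}^2\le\sum_lp_l\|\bu_l-\bu_j\|_{\bP_j}^2\le4\big(\bar\Delta+\Delta(\bu_j)\big).
\]
By Young's inequality, the $j$th term of $C$ is at most $\frac4{p_j}V_j+\frac{p_j}4(\bar\Delta+\Delta(\bu_j))$ in absolute value. Hence $|C|\le N+\bar\Delta/2\le N+U$.
\end{proof}

\begin{lemma}\label{lemma.center}
After any fixed number of inner iterations, $\E[\bxi_j\mid\bu_0,\dots,\bu_j,\bz_j]=\mathbf 0$ for every $j$.
\end{lemma}
\begin{proof}
Condition on the sequence of levels drawn. The sampled indices remain independent and uniform. Consider the last iteration so far that had $\ell\le j$. If there is none, or if it had $\ell<j$, then $\bxi_j=\mathbf 0$. Otherwise, $\bxi_j$ is the sampling error of the batch drawn in that iteration, and it has mean zero given all earlier draws. The current values of $\bu_0,\dots,\bu_j$ and $\bz_j$ are functions of those earlier draws, because they were computed before the batch and have not been overwritten since.
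\end{proof}

\subsection{A Key Lemma}
Let $\Phi_k$ be the potential after $k$ inner iterations.

\begin{lemma}\label{lemma.key}
Under \eqref{eq.cond}, for $k=1,\dots,m$,
\[
 \E[\Phi_k]-\E[\Phi_{k-1}]\le-\theta\,\E[\Delta(\bx_k)]+\frac{\theta}{4R}\big(\E[\Delta(\bx_k)]+\Delta(\tx)\big).
\]
\end{lemma}
\begin{proof}
Unmarked quantities refer to the state before iteration $k$, and a superscript $+$ marks the state after it. Let $\E_k$ be the expectation given the first $k-1$ iterations, which determine $\bw$ and $\bx:=\bx_k$. Put
\[
 D_j=D(\bu_j,\bx),\qquad \by=\nabla f_i(\bx)-\nabla f_i(\bu_J),\qquad \bv=\bg_J+\by .
\]
Lines 6--8 of Algorithm~\ref{alg.ms} give
\begin{align}\label{eq.ident}
 \sum_j\tau_j(\bx-\bu_j)=\theta(\bw-\bx),\qquad
 \mu\sum_j\tau_j(\bz-\bz_j)=-\theta\bv,\qquad
 \E_k[\bv]=\nabla f(\bx)+\sum_j\bxi_j .
\end{align}

\noindent\textbf{Step 1: change of $U$.} Level $j$ is overwritten with probability $q_j$, independently of $i$. Therefore
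\[
 \E_k[U^+]-U=\sum_j\tau_j\big[f(\bx)-f(\bu_j)\big]+\E_k[\psi(\bx^*)],
 \qquad \psi(\bu):=\frac\mu2\sum_j\tau_j\big(\|\bz-\bu\|^2-\|\bz_j-\bu\|^2\big).
\]
Since $f(\bx)-f(\bu_j)=\langle\nabla f(\bx),\bx-\bu_j\rangle-D_j$, the first sum equals $\theta\langle\nabla f(\bx),\bw-\bx\rangle-\sum_j\tau_jD_j$. By \eqref{eq.ident}, $\psi$ is affine with gradient $\theta\bv$. Expanding it about $\bw$ and using $\bz-\bw=-\eta\by$ yields
\[
 \psi(\bx^*)=-\theta\langle\bv,\bw-\bx^*\rangle+\frac{\mu\tau\eta^2}2\|\by\|^2-\frac\mu2\sum_j\tau_j\|\bw-\bz_j\|^2 .
\]
Condition \eqref{eq.cond} at $j=J$ reads $\bar\rho(\lambda_J)\le p_J^3/64<1$. By Lemma~\ref{lemma.profile}~ii), this forces $L/\lambda_J=\bar\rho(\lambda_J)\le p_J^3/64$. Also, $\mu\tau\eta^2=1/(\lambda_J\tau)$ and $\tau\ge\tau_J=p_J$. Hence \eqref{eq.es} gives
\[
 \frac{\mu\tau\eta^2}2\E_k\|\by\|^2\le\frac{L}{\lambda_Jp_J}D_J\le\frac14\tau_JD_J .
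\]
Combining these facts with $\langle\nabla f(\bx),\bx-\bx^*\rangle\ge\Delta(\bx)$, we obtain
\begin{align}\label{eq.U}
 \E_k[U^+]-U\le-\theta\Delta(\bx)-\theta\sum_j\langle\bxi_j,\bw-\bx^*\rangle-\frac34\sum_j\tau_jD_j-\frac\mu2\sum_j\tau_j\|\bw-\bz_j\|^2 .
\end{align}

\noindent\textbf{Step 2: change of $C$.} Fix $j<l$ and consider $\langle\bP_j\bze_j,\bu_l-\bu_j\rangle$. With probability $q_j$, both anchors become $\bx$ and the term becomes zero. With probability $q_l-q_j$, the anchor $\bu_l$ becomes $\bx$ while $\bu_j$ and $\bze_j$ are unchanged. Otherwise the term is unchanged. Its expected change is therefore
\[
 \big\langle\bP_j\bze_j,\ (q_l-q_j)(\bx-\bu_l)-q_j(\bu_l-\bu_j)\big\rangle
 =\big\langle\bP_j\bze_j,\ q_l(\bx-\bu_l)-q_j(\bx-\bu_j)\big\rangle .
\]
Multiply by $p_l$ and sum over $j<l$. Now split $\bxi_j=\bP_j\bze_j+\lambda_j\bze_j$, and in the first part use the identity $\theta(\bw-\bx^*)=\theta(\bx-\bx^*)+\sum_l\tau_l(\bx-\bu_l)$ from \eqref{eq.ident}. The terms $\tau_l(\bx-\bu_l)$ with $l>j$ cancel, leaving
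\begin{align}\label{eq.C}
 \E_k[C^+]-C-\theta\sum_j\langle\bxi_j,\bw-\bx^*\rangle
 =-\sum_j\Big[\delta_j\langle\bP_j\bze_j,\bx-\bu_j\rangle+\theta\lambda_j\langle\bze_j,\bw-\bz_j\rangle\Big]-Z,
\end{align}
where
\begin{align*}
 \delta_j&=\theta+\sum_{l\le j}\tau_l+q_j\sum_{l>j}p_l\ \le\ \theta+q_j\ \le\ 2q_j,\\
 Z&=\sum_j\Big[\Big\langle\bP_j\bze_j,\ \theta(\bu_j-\bx^*)+\sum_{l\le j}\tau_l(\bu_j-\bu_l)\Big\rangle+\theta\lambda_j\langle\bze_j,\bz_j-\bx^*\rangle\Big].
\end{align*}
The $j$th term of $Z$ is linear in $\bxi_j$, with coefficients that depend only on $\bu_0,\dots,\bu_j$ and $\bz_j$. So $\E[Z]=0$ by Lemma~\ref{lemma.center}. For the other terms, Young's inequality, the bound $\|\bx-\bu_j\|_{\bP_j}^2\le2D_j$, and \eqref{eq.scale} give
\begin{align*}
 \delta_j|\langle\bP_j\bze_j,\bx-\bu_j\rangle|&\le\frac{\tau_j}2D_j+\frac{4q_j}{p_j}\|\bze_j\|_{\bP_j}^2,\\
 \theta\lambda_j|\langle\bze_j,\bw-\bz_j\rangle|&\le\frac{\mu\tau_j}2\|\bw-\bz_j\|^2+\frac{q_j}{2p_j}\lambda_j\|\bze_j\|^2 .
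\end{align*}
Together with \eqref{eq.U} and \eqref{eq.C}, these imply
\begin{align}\label{eq.UC}
 \E_k[U^++C^+]-(U+C)\le-\theta\Delta(\bx)-\frac14\sum_j\tau_jD_j+\sum_j\frac{4q_j}{p_j}V_j-Z .
\end{align}

\noindent\textbf{Step 3: change of $N$.} The old value of $V_j$ is discarded when $\ell\le j$, and it is replaced by a nonzero value only if $\ell=j$. With $W_j:=\E_k[V_j^+\mid\ell=j]$, this gives
\begin{align}\label{eq.N}
 \E_k[N^+]-N=-\sum_j\frac{4q_j}{p_j}V_j+\sum_j\Pr(\ell=j)\frac{4W_j}{p_j}.
\end{align}
By \eqref{eq.param} and \eqref{eq.cond}, we have $b_j\ge64\bar\rho(\lambda_j)/p_j^2$ for all $j$, and $b_0\ge64R\bar\rho(\lambda_0)/p_0^2$. If $b_j\ge n$, then $W_j=0$. If $b_j<n$, then $\bar\rho(\lambda_j)<n$, and hence $\rho(\lambda_j)\le\bar\rho(\lambda_j)$. In that case, $W_j$ is at most $1/b_j$ times the left side of \eqref{eq.profile} for $\bP_j$, $\lambda_j$ and the pair $(\bu_{j-1},\bx)$.

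For $j\ge1$, it follows in either case that $W_j\le p_j^2D_{j-1}/32$. Since $\Pr(\ell=j)=q_{j-1}$ and $p_j\le2p_{j-1}$,
\[
 \Pr(\ell=j)\frac{4W_j}{p_j}\le\frac{q_{j-1}p_j}8D_{j-1}\le\frac14\tau_{j-1}D_{j-1}.
\]
For $j=0$, add and subtract $\nabla f_i(\bx^*)$, and apply \eqref{eq.profile} to the pairs $(\bx,\bx^*)$ and $(\tx,\bx^*)$. This gives $W_0\le4\bar\rho(\lambda_0)(\Delta(\bx)+\Delta(\tx))/b_0$. Since $\Pr(\ell=0)=\theta$,
\[
 \Pr(\ell=0)\frac{4W_0}{p_0}\le\frac\theta{4R}\big(\Delta(\bx)+\Delta(\tx)\big).
\]
Insert these bounds into \eqref{eq.N}, add \eqref{eq.UC}, and take total expectations. The terms in $V_j$ cancel, each $D_j\ge0$ has a nonpositive coefficient, and $\E[Z]=0$. The lemma follows.
\end{proof}

\subsection{Proofs of Theorem \ref{thm.main} and Corollary \ref{coro.main}}
\begin{proof}[Proof of Theorem \ref{thm.main}]
Initially $C=N=0$, so $\Phi_0=\Delta(\tx)+\frac\mu2\|\tx-\bx^*\|^2\le2\Delta(\tx)$. Sum Lemma~\ref{lemma.key} over $k$, and use $\theta m=R$ and $\Phi_m\ge0$, to get
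\[
 \Big(R-\frac14\Big)\frac1m\sum_{k=1}^m\E[\Delta(\bx_k)]\le\frac94\Delta(\tx).
\]
Since $R-\frac14\ge\frac34R$, taking the expectation over $\tx$ gives the second inequality in \eqref{eq.rate}. The first follows from convexity of $f$.

An inner iteration makes at most $2+2b_\ell$ calls. From $\Pr(\ell=j)\le q_j$ and \eqref{eq.param}, we have $\E[b_\ell]\le1+R\sum_jp_j=1+R$. An outer loop therefore makes at most $n+(4+2R)m\le n+6R^22^J$ calls in expectation.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro.main}]
The weights satisfy $p_j^3\ge c_j/\cK^+$. Also $c_j\le2c_{j-1}$, because $\bar\rho$ is nonincreasing. Hence \eqref{eq.cond} holds. Since $2^J\le128\cK^+$, an outer loop costs $\cO(n+\cK^+)$. It contracts the expected gap by the factor $3/R\le(2+n/\cK^+)^{-1/2}$, so $S=\lceil2\ln(1/\epsilon)/\ln(2+n/\cK^+)\rceil$ outer loops suffice.
\end{proof}

\section{Proof of the Lower Bound (Theorem \ref{thm.lower})}
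We use the chain quadratic of \citet{nesterov2004} and distribute its links among the losses, an idea used for instance by \citet{han2024}. The stiffness of the links and the number of losses holding each link are read off the profile.

\medskip\noindent\textbf{Choice of scale.} Let $j$ attain $\cK=c_j$. Let $\lambda_*$ be the point of $[2\mu,L]$ nearest to $4^j\mu$, and put $r=\bar\rho(\lambda_*)\in[1,n]$. Lemma~\ref{lemma.profile} gives
\begin{align}\label{eq.lstar}
 r\sqrt{\lambda_*/\mu}\ge\cK/\sqrt2,\qquad r\lambda_*\le L,\qquad r\min\{1,\lambda_*/\lambda\}\le\bar\rho(\lambda)\quad\forall\lambda>0 .
\end{align}
For the first inequality, note that $\bar\rho(2\mu)\ge\bar\rho(\mu)/2$ and that $\bar\rho(\lambda)\sqrt\lambda$ decreases for $\lambda\ge L$.

\medskip\noindent\textbf{The objective.} Put $\alpha=\lambda_*/8$, and let $\omega\in(0,1)$ solve $\alpha(1-\omega)^2=\mu\omega$. Then $\ln\frac1\omega\le\omega^{-1/2}-\omega^{1/2}=\sqrt{\mu/\alpha}$. Take $d>1+12Q/r$, and define $f(\bx)=\frac\mu2\|\bx\|^2+\sum_{t=0}^dh_t(\bx)$ with
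\[
 h_0(\bx)=-\frac{\mu}{1-\omega}x_1,\qquad h_t(\bx)=\frac\alpha2(x_t-x_{t+1})^2\ \ (1\le t<d),\qquad h_d(\bx)=\frac{\alpha(1-\omega)}2x_d^2 .
\]
Using $\mu+\alpha(1-\omega)=\mu/(1-\omega)$, one checks that $\nabla f$ vanishes at $x_t^*=\omega^{t-1}$. Thus $\Delta(\bx)=\frac\mu2\|\bx-\bx^*\|^2+\sum_{t\ge1}h_t(\bx-\bx^*)$. If $\bx$ is supported on the first $T<d$ coordinates, then
\begin{align}\label{eq.tail}
 \Delta(\bx)\ge\sum_{t>T}\Big[\frac\mu2(x_t^*)^2+h_t(\bx^*)\Big]=\frac{\mu\,\omega^{2T}}{2(1-\omega)}=\omega^{2T}\Delta(\mathbf 0).
\end{align}
Here the summand equals $\frac\mu2(1+\omega)\omega^{2t-2}$ for $t<d$ and $\frac{\mu}{2(1-\omega)}\omega^{2d-2}$ for $t=d$.

\medskip\noindent\textbf{The losses.} Let $\mathcal S_0,\dots,\mathcal S_d$ be independent uniform subsets of $[n]$ of size $b=\lceil n/r\rceil\le2n/r$. Set
\[
 f_i(\bx)=\frac\mu2\|\bx\|^2+\frac nb\sum_{t:\,i\in\mathcal S_t}h_t(\bx).
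\]
These losses are convex, and their mean is $f$. The Hessian $\bG$ of $\sum_th_t$ satisfies $\bG\preceq4\alpha\bI$, and $\nabla^2f_i\preceq\mu\bI+r\bG$. Consequently,
\[
 \nabla^2f_i\preceq r\nabla^2f\qquad\text{and}\qquad \nabla^2f_i\preceq(\mu+r\lambda_*/2)\bI\preceq r\lambda_*\bI\preceq L\bI.
\]
By Lemma~\ref{lemma.profile}~i) with $\bP=\nabla^2f$, this instance has $\rho(\lambda)\le r\min\{1,\lambda_*/\lambda\}$. By \eqref{eq.lstar}, it belongs to $\mathcal F$ for every choice of the sets.

\medskip\noindent\textbf{Counting calls.} Start a counter at $T=0$. While $T<d$, increase it by one whenever the method queries an index in $\mathcal S_T$. At a point supported on the first $T$ coordinates, $\nabla h_t$ vanishes for $t>T$, and only $\nabla h_T$ can have a nonzero coordinate $T+1$. By induction, all gradients received, all query points, and the output are supported on the first $T$ coordinates.

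The same observation shows that, until the counter passes a value $T$, the history depends on $\mathcal S_T$ only through the fact that the indices tried at that value lie outside it. Given the history, $\mathcal S_T$ is therefore uniform among the sets of size $b$ that avoid those indices. If fewer than $n/2$ calls have been made at the current value, the next call increases the counter with probability at most $2b/n\le4/r$. Every other increase is preceded by at least $n/2$ calls at one value. Hence the final value satisfies
\[
 \E[T]\le\frac{4Q}r+\frac{2Q}n\le\frac{6Q}r .
\]
With probability at least $1/2$, we have $T\le12Q/r<d$. Then \eqref{eq.tail} gives $\epsilon\ge\frac12\omega^{24Q/r}$, and so, by \eqref{eq.lstar},
\[
 Q\ge\frac r{24}\sqrt{\frac\alpha\mu}\,\ln\frac1{2\epsilon}\ge\frac{\cK}{96}\ln\frac1{2\epsilon}.
\]

Finally, take $d=1$ and $f_i(x)=\frac\mu2x^2-n\mu x\,\mathbf 1\{i=i^*\}$ with $i^*$ uniform on $[n]$. This instance has $\rho(\lambda)\le\mu/(\mu+\lambda)$, so it lies in $\mathcal F$. A span method stays at $0$ until it queries $i^*$. The count above with $r=n$ shows that it does so with probability at most $6Q/n$. Thus $\epsilon\ge1-6Q/n$, which gives $Q\ge n/8$. \qed

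\section{Proof for Tune-Free MS-SVRG (Theorem \ref{thm.free})}
Call each run of Algorithm~\ref{alg.ms} a \emph{trial}, and each value of $J$ a \emph{stage}.

\medskip\noindent\textbf{Cost of a stage.} An accepted trial in stage $J$ divides $\|\nabla f(\bx)\|^2$ by at least $2^J$, and a rejected trial leaves $\bx$ unchanged. So the stage has at most $\lceil\log_2(1/\epsilon)/J\rceil$ accepted trials. For each of its $(2J+1)(J+2)$ pairs $(\hat\mu,\bp)$, rejections exceed acceptances by at most one. Since $2^J\ge n$, Theorem~\ref{thm.main} shows that each trial, including its test, has expected cost $\cO(J2^J)$ given the past. Given that stage $J$ is reached, its expected cost is therefore
\begin{align}\label{eq.stage}
 \cO\Big(2^J\Big(\ln\frac1\epsilon+J^3\Big)\Big).
\end{align}

\noindent\textbf{Late stages contain a valid pair.} Let $J_*$ be the first stage with $2^{J_*}\ge A\cK^\circ$, where $A$ is a sufficiently large absolute constant. Lemma~\ref{lemma.K} gives $\cK^\circ=\Omega(\sqrt\kappa)$ and $\cK^\circ\le\kappa$. Hence $4^{J_*}\ge\kappa$, $2^{J_*}=\cO(n+\cK^\circ)$, and $J_*=\cO(\ln(2n\kappa))$.

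Let $J\ge J_*$. Since $\mu\le\beta\le L$, the list of stage $J$ contains some $\hat\mu\in(\mu/2,\mu]$. Assumption~\ref{as.3} holds with $\hat\mu$ in place of $\mu$, and this substitution does not change $\bar\rho$. By Lemma~\ref{lemma.profile}~iii), the numbers $\hat c_j:=2^j\bar\rho(4^j\hat\mu)$ satisfy $\hat c_j\le2c_j$. All vectors in $\mathcal W_J$ satisfy $p_j\le2p_{j-1}$. There are two cases.
\begin{itemize}
\item Suppose $\cK^\circ=\cK\ln^3(2\kappa)$. Since $1\le\cK\le\kappa$, for large $A$ the bound $2^J\ge A\cK^\circ$ implies $2^J\ge128(J+1)^3\cK$. The uniform weights then satisfy $2^Jp_j^3\ge64\hat c_j$.
\item Suppose $\cK^\circ=\sqrt{\kappa\bar\rho(\mu)}$. Take the weights peaked at $t=\lfloor t_*\rfloor\le J$, with $t_*$ as in \eqref{eq.peak}. Then $p_j^3\ge10^{-3}2^{-|j-t|}$ and $\hat c_j\le4\cK^\circ2^{-|j-t|}$. So $2^Jp_j^3\ge64\hat c_j$ once $A\ge256\cdot10^3$.
\end{itemize}
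In both cases, stage $J$ has a pair $(\hat\mu,\bp)$ to which Theorem~\ref{thm.main} applies.

\medskip\noindent\textbf{A valid pair is rarely discarded.} We have $2\mu\Delta(\bx)\le\|\nabla f(\bx)\|^2\le2L\Delta(\bx)$ for all $\bx$. Given the past, a trial with the valid pair thus satisfies
\[
 \E\|\nabla f(\bx')\|^2\le\kappa\,2^{-3J-4}\|\nabla f(\bx)\|^2\le2^{-J-4}\|\nabla f(\bx)\|^2 .
\]
By Markov's inequality, it is rejected with probability at most $1/16$. Since $\frac1{16}\cdot15+\frac{15}{16}\cdot\frac1{15}=1$, the process $15^{-h}$ is a nonnegative supermartingale over these trials. It starts at $1/15$, so $h$ reaches $0$ with probability at most $1/15$.

The algorithm proceeds to the next stage only after discarding every pair. It therefore reaches stage $J_*+t$ with probability at most $15^{-t}$. Each stage has finitely many trials, so the algorithm stops almost surely, and the stopping test gives the stated accuracy. Summing \eqref{eq.stage} over the stages with these probabilities gives an expected cost of $\cO\big(2^{J_*}(\ln\frac1\epsilon+J_*^3)\big)$. This also covers the $2n$ calls of the initialization, and it is the claimed bound. \qed

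\end{document}
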